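\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newcommand\id{\mathrm{I}}
\newcommand\Rset{\mathbb{R}}
\newcommand\esp{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\rmd{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the stable limit theorems for Stochastic Gradient Descent
with mini-batching and infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) has stable fluctuations when the gradient noise is regularly
varying with index $\alpha\in(1,2)$. G{\l}owacki, Kulik and Soulier established this for growing
mini-batches by point process methods. In this paper we give a short, elementary proof of their
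limit theorems. First, one characteristic function computation yields both the limit law of the
linearized algorithm and a moment bound at the exact scale. Second, one $L^p$ inequality, used
twice, transfers both to SGD. Third, summation by parts handles the Polyak--Ruppert average.
The proof needs fewer hypotheses and gives the convergence of all moments of order $p<\alpha$ of
the last iterate. We also correct the sign of the limits, and the form of the limit when the
learning rate does not vanish.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) goes back to Robbins and Monro \cite{RM}. It looks for a zero of
an expected gradient by following noisy evaluations of that gradient. In the mini-batch version,
step $k$ averages $b_k$ fresh evaluations and uses a learning rate $\gamma_k$. Two distributional
questions arise about the iterates $\theta_k$ and their target $\theta^*$: a) the limit law of the
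rescaled error $w_N(\theta_N-\theta^*)$; b) the limit law of the rescaled sum
$c_N^{-1}\sum_{k\le N}(\theta_k-\theta^*)$.

With finite variance both limits are Gaussian. See \cite{Chung,Sacks,Fabian,Pelletier} for a) and
\cite{PJ} for b).

With infinite variance they are stable. Krasulina \cite{Krasulina} answered a) in dimension one.
Blanchet, Mijatovi\'c and Yang \cite{BMY} treated multivariate, state-dependent noise. They embed
the iterates in a continuous-time process and obtain tightness by a symmetrization argument.
For b), see Wang et al.\ \cite{Wang} and Blanchet, Glynn and Yang \cite{BGY}. Growing batches were
added by G{\l}owacki, Kulik and Soulier \cite{GKS}, whose main results, Theorems~4.5 and~5.2,
answer a) and b) respectively.

In this paper we give a simpler proof of these two theorems, which keep their numbers here. Their
statements need two corrections, explained in the comments after Theorem~\ref{th:last}.

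The proof of a) in \cite{GKS} starts with a moment bound for SGD which misses the scale $1/w_N$ by
a power of $b_N/\gamma_N$. To linearize the algorithm, it then needs three remainder recursions, a
quantitative Taylor assumption and a balancing of exponents. The linear part is treated by a point
process theorem, whose three conditions are checked one at a time.

We reverse the order and begin with the linear part. The logarithm of its characteristic function
is a Riemann sum, which converges by dominated convergence. The key observation is that the
dominating function also bounds the linear part in $L^p$ \emph{at the exact scale}. The
linearization error is then controlled by a single inequality, \eqref{eq:key} below. A first
reading of it gives tightness, and a second shows that the error vanishes. No point process,
embedding, preliminary rate for SGD or Taylor estimate is needed. For b), summation by parts
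replaces the analysis of matrix weights in \cite{GKS}.

The individual tools are classical. The linear comparison process is essentially that of
\cite{GKS}. Such comparisons, and writing the drift with a random matrix, are standard under
finite variance \cite{Sacks,Fabian,Fort}. Proposition~\ref{prop:rec} combines Chung's lemma
\cite{Chung} with the $L^p$ recursion of \cite{Krasulina,Wang}, also used in \cite{GKS}.
Summation by parts for averages appears for instance in \cite{BM}, and for a linear heavy-tailed
model with constant step in \cite{SDDG}. Our contribution is the arrangement just described.

Section~\ref{sec:prel} contains the model and the textbook facts that we use, and
Section~\ref{sec:moment} the $L^p$ inequality. The last iterate is treated in
Section~\ref{sec:last} and the average in Section~\ref{sec:av}. For completeness, two classical
lemmas are proved in the appendix. No result of \cite{GKS} is used.

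\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm, and $C$ for constants
which may change from line to line. Let $\xi_0,\xi_1,\dots$ be i.i.d., let
$H(\theta)=\esp[\nabla\psi(\theta;\xi_0)]$ for a loss $\psi$, and let $\theta^*\in\Rset^d$ satisfy
$H(\theta^*)=0$. Split the positive integers into consecutive blocks $\Omega_k$ of sizes $b_k$.
The gradient noise and the algorithm are
\begin{align}
  e_k(\theta)&=\frac1{b_k}\sum_{j\in\Omega_k}\nabla\psi(\theta;\xi_j)-H(\theta)\;,\nonumber\\
  \theta_k&=\theta_{k-1}-\gamma_kH(\theta_{k-1})-\gamma_ke_k(\theta_{k-1})\;,\qquad k\ge1\;.
  \label{eq:sgd}
\end{align}
The starting point $\theta_0$ is deterministic. (The weak limits extend by conditioning to any
$\theta_0$ independent of the data.) Let $\mathcal F_k$ be generated by the first $k$ batches, so
that $e_k(\cdot)$ is centered and independent of $\mathcal F_{k-1}$. The vectors
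$\zeta_j=\nabla\psi(\theta^*;\xi_j)$ are i.i.d.\ and centered, and
$e_k(\theta^*)=b_k^{-1}\sum_{j\in\Omega_k}\zeta_j$.

\subsection{Regular variation}

The following facts can be found in \cite[Sections~1.5--1.6]{BGT} and \cite[Chapters~1--2]{KS}.
If a positive sequence $\{x_k\}$ is regularly varying with index $\beta$, then
$x_N=N^{\beta+o(1)}$ and
\begin{itemize}
\item (Karamata) $x_1+\dots+x_N\sim Nx_N/(1+\beta)$ if $\beta>-1$;
\item (Potter) $x_N/x_k\le C_\epsilon(N/k)^{\beta+\epsilon}$ for all $\epsilon>0$ and $1\le k\le N$.
\end{itemize}
Suppose that $\zeta_0$ is regularly varying with index $\alpha\in(1,2)$ and exponent measure
$\nu$. This means that $\pr(\zeta_0/x\in\cdot)/\pr(\|\zeta_0\|>x)\to\nu$ vaguely on
$\Rset^d\setminus\{0\}$ as $x\to\infty$, with $\nu(s\,\cdot)=s^{-\alpha}\nu$ for $s>0$. Let $F_0$
be the distribution function of $\|\zeta_0\|$. Then $a(t)=F_0^{\leftarrow}(1-1/t)$ is regularly
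varying with index $1/\alpha$, and the measures $\nu_t=t\,\pr(\zeta_0/a(t)\in\cdot)$ satisfy
\begin{equation}\label{eq:rv}
  \nu_t\to\nu\ \text{ vaguely}\;,\qquad
  \limsup_{t\to\infty}\int\min(\|x\|^p,\|x\|^q)\,\nu_t(\rmd x)<\infty
  \quad\text{for }0<p<\alpha<q\;.
\end{equation}
The second statement is Karamata's theorem for truncated moments. These facts, and hence our
proofs, are unchanged if $F_0$ and $\nu$ are defined with another norm.

\subsection{Convergence to a stable law}

Let $\phi$ be the characteristic function of $\zeta_0$, and fix $\delta>0$ such that
$|\phi(u)-1|\le1/2$ for $\|u\|\le\delta$. Define
\begin{equation*}
  \Psi(u)=\int\big(e^{iu^\top x}-1-iu^\top x\big)\,\nu(\rmd x)\;,\qquad
  \Psi_t(u)=t\log\phi\big(u/a(t)\big)\quad\text{for }\|u\|\le\delta a(t)\;.
\end{equation*}
The function $\Psi$ is continuous and $\Psi(su)=s^\alpha\Psi(u)$ for $s>0$. The next lemma is the
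Fourier form of the stable limit theorem for i.i.d.\ sums.

\begin{lemma}\label{lem:cf}
As $t\to\infty$, $\Psi_t\to\Psi$ uniformly on bounded sets. For $1<p<\alpha<q<2$ there is a
constant $C$ such that $|\Psi_t(u)|\le C(\|u\|^p+\|u\|^q)$ whenever $a(t)\ge1$ and
$\|u\|\le\delta a(t)$.
\end{lemma}

We also use L\'evy's continuity theorem and the truncation inequality from its proof
\cite[Section~26]{Billingsley}: for a real random variable $W$ and $x>0$,
\begin{equation}\label{eq:trunc}
  \pr(|W|\ge x)\le2\sup_{|s|\le2/x}\big|1-\esp[e^{isW}]\big|\;.
\end{equation}

\section{Moment bound for a contracting recursion}\label{sec:moment}

In this section $p\in(1,2)$. The usual substitute for orthogonality in $L^p$ is an inequality of
the type of von Bahr and Esseen \cite{vBE}.

\begin{lemma}\label{lem:vbe}
There is a constant $K_p$ such that
$\esp[\|U+M\|^p]\le\esp[\|U\|^p]+K_p\,\esp[\|M\|^p]$ for all random vectors $U,M\in L^p$ with
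$\esp[M\mid U]=0$.
\end{lemma}

\begin{proposition}\label{prop:rec}
Let $\lambda>0$, $\gamma_k>0$ and $\sum_k\gamma_k=\infty$. Suppose that, for large $k$, random
vectors $D_k,R_k,M_k\in L^p$ and random matrices $B_k$ satisfy
\begin{equation*}
  D_k=B_kD_{k-1}+\gamma_kR_k+M_k\;,\qquad\|B_k\|\le1-\lambda\gamma_k\;,\qquad
  \esp[M_k\mid\mathcal F_{k-1}]=0\;,
\end{equation*}
where $D_{k-1},B_k,R_k$ are $\mathcal F_{k-1}$-measurable. If
$\esp[\|M_k\|^p]=o(\gamma_k)\,(1+\esp[\|D_{k-1}\|^p])$, then
\begin{equation*}
  \limsup_{k\to\infty}\esp[\|D_k\|^p]\le2\lambda^{-p}\limsup_{k\to\infty}\esp[\|R_k\|^p]\;.
\end{equation*}
\end{proposition}

\begin{proof}
By convexity of $x\mapsto x^p$,
\begin{equation*}
  \|B_kD_{k-1}+\gamma_kR_k\|^p
  \le(1-\lambda\gamma_k)\|D_{k-1}\|^p+\lambda\gamma_k\|R_k/\lambda\|^p\;.
\end{equation*}
Put $d_k=\esp[\|D_k\|^p]$ and take $\ell>2\lambda^{-p}\limsup_k\esp[\|R_k\|^p]$. For large $k$,
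Lemma~\ref{lem:vbe} gives
\begin{equation*}
  d_k\le(1-\lambda\gamma_k)d_{k-1}+\lambda\gamma_k\esp[\|R_k/\lambda\|^p]+o(\gamma_k)(1+d_{k-1})
  \le\Big(1-\frac{\lambda\gamma_k}2\Big)d_{k-1}+\frac{\lambda\gamma_k}2\,\ell\;.
\end{equation*}
Thus $(d_k-\ell)_+\le(1-\lambda\gamma_k/2)(d_{k-1}-\ell)_+$, and $(d_k-\ell)_+\to0$ because
$\sum_k\gamma_k=\infty$.
\end{proof}

\section{Convergence of the algorithm}\label{sec:last}

Let $\Theta\subset\Rset^d$ be a set which almost surely contains the segments joining $\theta^*$
to the iterates, for example $\Theta=\Rset^d$.

\begin{assumption}\label{as:H}
$H$ is continuously differentiable on $\Theta$, and the (symmetric) Hessians $\nabla H(\theta)$,
$\theta\in\Theta$, have their eigenvalues in an interval $[\sigma_-,\sigma_+]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:rv}
$\zeta_0$ is regularly varying with index $\alpha\in(1,2)$ and exponent measure $\nu$.
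\end{assumption}

\begin{assumption}\label{as:lip}
For each $p\in(1,\alpha)$ there is a constant $C_p$ such that
\begin{equation*}
  \esp[\|e_k(\theta)-e_k(\theta^*)\|^p]\le C_p\,b_k^{1-p}\|\theta-\theta^*\|^p\;,
  \qquad\theta\in\Theta\;,\ k\ge1\;.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as:steps}
The sequences $\{1/\gamma_k\}$ and $\{b_k\}$ are non-decreasing and regularly varying, with
indices $\rho\in[0,1)$ and $r\ge0$. Moreover $t_k:=b_k/\gamma_k\to\infty$, and
$\gamma_\infty:=\lim_k\gamma_k$ satisfies $\gamma_\infty\sigma_+<2$.
\end{assumption}

Set $w_k=t_k/a(t_k)$, with $w_k=1$ for the finitely many $k$ where this is undefined. Then
$w_k\to\infty$, and $\{w_k\}$ is regularly varying with index $\kappa=(1-1/\alpha)(\rho+r)$. Let
$A=\nabla H(\theta^*)$ and, for $s\ge0$,
\begin{equation*}
  P(s)=e^{-sA}\ \text{ if }\gamma_\infty=0\;,\qquad
  P(s)=(\id-\gamma_\infty A)^{\lfloor s/\gamma_\infty\rfloor}\ \text{ if }\gamma_\infty>0\;.
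\end{equation*}

\begin{theorem}\label{th:last}
Under Assumptions \ref{as:H}--\ref{as:steps}, $w_N(\theta_N-\theta^*)\Rightarrow-Z_\infty$, where
$Z_\infty$ is the $\alpha$-stable vector with
\begin{equation}\label{eq:limit}
  \esp[e^{iu^\top Z_\infty}]=\exp\int_0^\infty\Psi(P(s)u)\,\rmd s\;.
\end{equation}
Moreover, $w_N^p\,\esp[\|\theta_N-\theta^*\|^p]\to\esp[\|Z_\infty\|^p]<\infty$ for every
$p\in(0,\alpha)$.
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item If $\gamma_k\to0$, Fubini's theorem shows that $Z_\infty$ is centered with L\'evy measure
  $\int_0^\infty\nu(e^{sA}\,\cdot)\,\rmd s$. This is the stationary Ornstein--Uhlenbeck law of
  \cite[Theorem~4.5]{GKS}. Three hypotheses of that theorem are not needed here: its Taylor bound
  (Assumption~4.3 there), the condition $w_{k+1}-w_k=O(w_k/k)$, and the monotonicity of
  $t_k^{1-p}\prod_{j\le k}(1-\gamma_j)^{-1}$. The convergence of moments sharpens the rate
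  $O(t_N^{1-p})$ used there.
\item The first correction is the minus sign, which is lost in equation (4.9) of \cite{GKS}. It is
  immaterial for symmetric $\nu$, and it is present in the unbatched statements of \cite{BGY}.
\item The second correction concerns $\gamma_\infty>0$. This case is allowed in \cite{GKS}, but
  the limit is written there with $e^{-sA}$. The two laws differ: for $d=1$, $A=1$ and
  $\gamma_k=\gamma<1$, the exponent in \eqref{eq:limit} is
  $\gamma\Psi(u)/\{1-(1-\gamma)^\alpha\}$, not $\Psi(u)/\alpha$.
\item The condition $\gamma_\infty\sigma_+<2$ is void if $\gamma_k\to0$. It replaces the step size
  restriction of \cite{GKS}, which is used there in the form
  $\sup_\Theta\|\id-\gamma_k\nabla H\|^p\le1-L\gamma_k$ with $L>0$. That bound implies our
  condition, for the least admissible $\sigma_+$. If $\gamma_\infty\|A\|>2$, even the linear
  recursion is unstable.
\item In \cite{GKS}, $\Theta$ is compact, and the assumptions are applied along the segments
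  joining $\theta^*$ to the iterates. We have made this convention explicit and dropped
  compactness. The convention cannot be omitted. For $H=\sin$ and additive noise with a positive
  density, the assumptions can hold on $[-1,1]$, yet periodicity prevents $\theta_N\to0$ in
  probability.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:last}]
We may take $\theta^*=0$. Fix $1<p<\alpha<q<2$. We have
\begin{equation*}
  H(\theta_{k-1})=\bar A_k\theta_{k-1}\;,\qquad\bar A_k=\int_0^1\nabla H(s\theta_{k-1})\,\rmd s\;,
\end{equation*}
where $\bar A_k$ is symmetric with spectrum in $[\sigma_-,\sigma_+]$. By induction, every
$\theta_k$ is in $L^p$.

Put $v_k=(1+\kappa)(w_1+\dots+w_k)/k$. Karamata's theorem gives $v_k\sim w_k$, and hence
$v_k/v_{k-1}=1+O(1/k)=1+o(\gamma_k)$. By \eqref{eq:sgd}, $X_k=v_k\theta_k$ satisfies
\begin{equation}\label{eq:X}
  X_k=(\id-\gamma_kA_k)X_{k-1}-v_k\gamma_ke_k(0)+M_k\;,\qquad
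  M_k=v_k\gamma_k\{e_k(0)-e_k(\theta_{k-1})\}\;,
\end{equation}
where $A_k$ is defined by $\id-\gamma_kA_k=(v_k/v_{k-1})(\id-\gamma_k\bar A_k)$. Thus $A_k$ is
symmetric and $\mathcal F_{k-1}$-measurable, and $\|A_k-\bar A_k\|$ is bounded by a deterministic
sequence tending to $0$. Choose $\lambda\in(0,\sigma_-)$ with
$\gamma_\infty(\sigma_++\lambda)<2$. For all $k$ greater than some $k_0\ge1$, we have $a(t_k)\ge1$
and the spectra of $A_k$ and $A$ lie in $[\lambda,2/\gamma_k-\lambda]$, that is,
\begin{equation}\label{eq:contract}
  \|\id-\gamma_kA_k\|\le1-\lambda\gamma_k\;,\qquad\|\id-\gamma_kA\|\le1-\lambda\gamma_k\;.
\end{equation}
We compare $X_k$ with the solution of the linear recursion
\begin{equation}\label{eq:Y}
  Y_{k_0}=0\;,\qquad Y_k=(\id-\gamma_kA)Y_{k-1}-v_k\gamma_ke_k(0)\;,\quad k>k_0\;.
\end{equation}

\medskip\noindent\emph{Step 1: $Y_N\Rightarrow-Z_\infty$, and $\{\|Y_N\|^p\}$ is uniformly
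integrable.} Let $u$ range over a bounded set, and put
\begin{equation*}
  s_{N,k}=\sum_{j=k+1}^N\gamma_j\;,\qquad P_{N,k}=\prod_{j=k+1}^N(\id-\gamma_jA)\;,\qquad
  u_{N,k}=-\frac{v_k}{w_k}P_{N,k}u\;.
\end{equation*}
By \eqref{eq:contract}, $\|u_{N,k}\|\le C\|u\|e^{-\lambda s_{N,k}}$. Now $a(t_k)\to\infty$, and
$s_{N,k}\to\infty$ for each fixed $k$. So for large $N$ we have $\|u_{N,k}\|\le\delta a(t_k)$ for
all $k_0<k\le N$. Since $\gamma_k/b_k=1/(w_ka(t_k))$ and $b_k=\gamma_kt_k$, independence gives
\begin{equation}\label{eq:cfY}
  \esp[e^{iu^\top Y_N}]=\prod_{k=k_0+1}^N\phi\Big(\frac{u_{N,k}}{a(t_k)}\Big)^{b_k}
  =\exp\sum_{k=k_0+1}^N\gamma_k\Psi_{t_k}(u_{N,k})=\exp\int_0^\infty g_N(s)\,\rmd s\;.
\end{equation}
Here $g_N$ equals $\Psi_{t_k}(u_{N,k})$ on the interval $[s_{N,k},s_{N,k-1})$, which has length
$\gamma_k\le\gamma_1$, and $g_N$ vanishes on $[s_{N,k_0},\infty)$. By Lemma~\ref{lem:cf},
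\begin{equation}\label{eq:dom}
  |g_N(s)|\le C(\|u\|^p+\|u\|^q)\,e^{-\lambda s}\;.
\end{equation}

Fix $s$ and let $k=k(N)$ be the index of the interval containing $s$. Then $k\to\infty$ as
$N\to\infty$. If $\gamma_\infty=0$, then $s_{N,k}\to s$ and, for each eigenvalue $\sigma$ of $A$,
\begin{equation*}
  \prod_{j=k+1}^N(1-\gamma_j\sigma)=e^{-\sigma s_{N,k}(1+o(1))}\to e^{-\sigma s}\;.
\end{equation*}
If $\gamma_\infty>0$ and $s/\gamma_\infty$ is not an integer, then
$N-k=\lfloor s/\gamma_\infty\rfloor$ for large $N$. In both cases $P_{N,k}\to P(s)$, so
$g_N(s)\to\Psi(-P(s)u)$ by Lemma~\ref{lem:cf}. Dominated convergence in \eqref{eq:cfY} and
L\'evy's theorem yield $Y_N\Rightarrow-Z_\infty$.

By \eqref{eq:cfY} and \eqref{eq:dom}, we also have $|1-\esp[e^{iu^\top Y_N}]|\le C\|u\|^p$ for
$\|u\|\le1$ and large $N$. Applying \eqref{eq:trunc} to each coordinate gives
$\pr(\|Y_N\|>x)\le Cx^{-p}$. The same bound holds with any exponent in $(p,\alpha)$ in place of
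$p$, so $\{\|Y_N\|^p\}$ is uniformly integrable.

\medskip\noindent\emph{Step 2: $D_k=X_k-Y_k\to0$ in $L^p$.} Subtracting \eqref{eq:Y} from
\eqref{eq:X},
\begin{equation*}
  D_k=(\id-\gamma_kA_k)D_{k-1}+\gamma_k(A-A_k)Y_{k-1}+M_k\;.
\end{equation*}
We have $\esp[M_k\mid\mathcal F_{k-1}]=0$. Assumption~\ref{as:lip}, Step~1 and $t_k\to\infty$ give
\begin{equation*}
  \esp[\|M_k\|^p]\le C\gamma_kt_k^{1-p}\,\esp[\|X_{k-1}\|^p]
  =o(\gamma_k)\,(1+\esp[\|D_{k-1}\|^p])\;.
\end{equation*}
Hence, by \eqref{eq:contract} and Proposition~\ref{prop:rec},
\begin{equation}\label{eq:key}
  \limsup_{k\to\infty}\esp[\|X_k-Y_k\|^p]
  \le2\lambda^{-p}\limsup_{k\to\infty}\esp\big[\|A-A_k\|^p\,\|Y_{k-1}\|^p\big]\;.
\end{equation}
The matrices $A_k$ are uniformly bounded, so the right side is \emph{finite}. Therefore $\{X_k\}$
is bounded in $L^p$, and $\theta_k=X_k/v_k\to0$ in probability. By continuity of $\nabla H$, it
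follows that $A_k\to A$ in probability. By uniform integrability, the right side of \eqref{eq:key}
is then \emph{zero}.

The two steps show that $X_N\Rightarrow-Z_\infty$ and that $\{\|X_N\|^p\}$ is uniformly integrable
for each $p<\alpha$. Since $v_N\sim w_N$, the theorem follows.
\end{proof}

\section{Averaging}\label{sec:av}

The norming sequence for the sums is
\begin{equation*}
  c_N=\frac{a(T_N)}{b_N}\;,\qquad T_N=b_N^\alpha\sum_{k=1}^Nb_k^{1-\alpha}\;.
\end{equation*}
We add the Taylor bound and the two rate conditions of \cite{GKS}.

\begin{assumption}\label{as:av}
For each $p\in(1,\alpha)$ there is a constant $C_p$ such that
$\|H(\theta)-A(\theta-\theta^*)\|\le C_p\|\theta-\theta^*\|^p$ on $\Theta$. The number
$\chi=\{1-r(\alpha-1)\}/\alpha$ satisfies $0<\chi<\rho$.
\end{assumption}

\begin{theorem}\label{th:av}
Let $\Lambda$ have characteristic function $e^{\Psi}$. Under Assumptions
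\ref{as:H}--\ref{as:steps} and \ref{as:av},
\begin{equation*}
  \frac1{c_N}\sum_{k=1}^N(\theta_k-\theta^*)\Rightarrow-A^{-1}\Lambda\;.
\end{equation*}
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item The vector $A^{-1}\Lambda$ is centered and stable with L\'evy measure $\nu(A\,\cdot)$. It is
  the vector $S_\infty$ of \cite[Theorem~5.2]{GKS}, where the same sign correction is needed.
\item The concavity of $\{1/\gamma_k\}$ assumed there is not needed. Neither is any restriction on
  $\gamma_1$, since $\rho>0$ forces $\gamma_\infty=0$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:av}]
Take $\theta^*=0$. By Karamata's theorem $Nb_N/T_N\to\alpha\chi$, so $c_N=N^{\chi+o(1)}$. Dividing
\eqref{eq:sgd} by $\gamma_k$ and summing, we get
\begin{equation}\label{eq:sum}
  A\sum_{k=1}^N\theta_{k-1}=-S_N+U_N-V_N-W_N\;,
\end{equation}
where
\begin{align*}
  S_N&=\sum_{k=1}^Ne_k(0)\;,&U_N&=\sum_{k=1}^N\frac{\theta_{k-1}-\theta_k}{\gamma_k}\;,\\
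  V_N&=\sum_{k=1}^N\{H(\theta_{k-1})-A\theta_{k-1}\}\;,&
  W_N&=\sum_{k=1}^N\{e_k(\theta_{k-1})-e_k(0)\}\;.
\end{align*}

\noindent\emph{Step 1: $S_N/c_N\Rightarrow\Lambda$.} For $s\in(0,1]$ let
$f_N(s)=b_{\lceil Ns\rceil}/b_N$, so that $f_N\le1$ and $f_N(s)\to s^r$. As soon as
$\|u\|\le\delta c_N$,
\begin{equation*}
  \esp[e^{iu^\top S_N/c_N}]=\prod_{k=1}^N\phi\Big(\frac u{b_kc_N}\Big)^{b_k}
  =\exp\bigg\{\frac{Nb_N}{T_N}\int_0^1f_N(s)\,\Psi_{T_N}\Big(\frac u{f_N(s)}\Big)\,\rmd s\bigg\}\;.
\end{equation*}
Fix $u$. By Lemma~\ref{lem:cf} and Potter's bound, the modulus of the integrand is at most
$Cf_N(s)^{1-q}\le Cs^{-(r+\epsilon)(q-1)}$. Since $r(\alpha-1)<1$, this is integrable when
$\epsilon>0$ and $q-\alpha>0$ are small. The exponent therefore converges to
\begin{equation*}
  \alpha\chi\int_0^1s^r\Psi(s^{-r}u)\,\rmd s
  =\alpha\chi\,\Psi(u)\int_0^1s^{\alpha\chi-1}\,\rmd s=\Psi(u)\;.
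\end{equation*}

\noindent\emph{Step 2: the other terms are $o_\pr(c_N)$.} Summation by parts gives
\begin{equation*}
  U_N=\frac{\theta_0}{\gamma_1}-\frac{\theta_N}{\gamma_{N+1}}
  +\sum_{k=1}^N\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)\frac{\theta_k}{\gamma_{k+1}}\;,
  \qquad0\le1-\frac{\gamma_{k+1}}{\gamma_k}\le\log\frac{\gamma_k}{\gamma_{k+1}}\;.
\end{equation*}
Let $p\in(1,\alpha)$. By Theorem~\ref{th:last}, $\esp[\|\theta_k\|^p]=O(w_k^{-p})$. We use the
last display for $U_N$, Assumption~\ref{as:av} for $V_N$, and Lemma~\ref{lem:vbe} with
Assumption~\ref{as:lip} for the martingale $W_N$:
\begin{align*}
  \esp[\|U_N\|]&\le\Big(2+\log\frac{\gamma_1}{\gamma_{N+1}}\Big)
  \max_{0\le k\le N}\frac{\esp[\|\theta_k\|]}{\gamma_{k+1}}\le N^{(\rho-\kappa)_++o(1)}\;,\\
  \esp[\|V_N\|]&\le C\sum_{k=1}^N\esp[\|\theta_{k-1}\|^p]\le N^{(1-p\kappa)_++o(1)}\;,\\
  \esp[\|W_N\|]&\le C\Big(\sum_{k=1}^Nb_k^{1-p}\,\esp[\|\theta_{k-1}\|^p]\Big)^{1/p}
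  \le N^{(1-r(p-1)-p\kappa)_+/p+o(1)}\;.
\end{align*}
As $p\uparrow\alpha$, the three exponents tend to the positive parts of
\begin{equation*}
  \chi-\frac{1-\rho}\alpha\;,\qquad\chi-(\alpha-1)(\rho-\chi)\;,\qquad\chi-\kappa\;.
\end{equation*}
These are all smaller than $\chi$, because $0<\chi<\rho<1$ and $\kappa>0$. Taking $p$ close to
$\alpha$ completes Step~2.

The theorem now follows from \eqref{eq:sum}, since
$\sum_{k=1}^N(\theta_k-\theta_{k-1})=\theta_N-\theta_0=O_\pr(1)$.
\end{proof}

\appendix
\section{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
Let $G_u(x)=e^{iu^\top x}-1-iu^\top x$, $h(x)=\min(\|x\|^p,\|x\|^q)$ and $z=\phi(u/a(t))-1$.
Since $\zeta_0$ is centered, $tz=\int G_u\,\rmd\nu_t$. Moreover,
\begin{equation}\label{eq:G}
  |G_u(x)|\le2\min(\|u\|\|x\|,\|u\|^2\|x\|^2)\le2(\|u\|^p+\|u\|^q)\,h(x)\;.
\end{equation}
The integrals $\int h\,\rmd\nu_t$ are bounded on $\{t:a(t)\ge1\}$: use \eqref{eq:rv} for large
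$t$, and the bound $t\,\esp[\|\zeta_0\|^p]$ otherwise. As $|\log(1+z)|\le2|z|$ for $|z|\le1/2$,
the bound on $\Psi_t$ follows.

Now let $u$ range over a bounded set and let $\epsilon>0$. By the first inequality in
\eqref{eq:G}, $|G_u|\le\epsilon h$ outside some annulus $\{1/K\le\|x\|\le K\}$. By homogeneity,
$\int h\,\rmd\nu<\infty$ and the boundary of the annulus is $\nu$-null. On the annulus, $\nu_t$
converges weakly to $\nu$, and the functions $G_u$ are uniformly bounded and equicontinuous. Hence
$\limsup_t\sup_u|tz-\Psi(u)|\le C\epsilon$, so $tz\to\Psi(u)$ uniformly. Finally,
$|\Psi_t(u)-tz|\le t|z|^2=O(1/t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vbe}]
There is a constant $K_p\ge1$ such that, for all $x,y\in\Rset^d$,
\begin{equation*}
  \|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}x^\top y+K_p\|y\|^p\;,
\end{equation*}
where the middle term is $0$ if $x=0$. Indeed, by homogeneity we may assume $\|x\|=1$. If
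$\|y\|\le1/2$, the Taylor remainder is $O(\|y\|^2)$, hence $O(\|y\|^p)$. If $\|y\|>1/2$, every
term is $O(\|y\|^p)$. Now take $x=U$ and $y=M$. The middle term is integrable by H\"older's
inequality and has mean zero.
\end{proof}

\end{document}
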